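# One Real Number per Weight: The Memorisation Capacity of Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $P$ weights cannot fit arbitrary labels in $\mathbb R^p$ on more than $P/p$ inputs. For Transformers of the usual proportions, the known lower bounds for real labels fall far short of this ceiling. They concern a single layer and grow linearly with its width. This paper shows that the ceiling is asymptotically attained.

Consider a causal softmax Transformer with $L$ layers, $H$ heads per layer and $P$ non-embedding weights, with the head dimension and $p$ fixed. First, it fits arbitrary labels exactly on *every* set of $(1-O(1/L+1/H))P/p$ distinct contexts. This holds with or without layer normalisation and for every MLP width, including zero. Second, for the usual MLP widths both error terms are necessary, so the capacity is $(1-\Theta(1/L+1/H))P/p$. Third, for analytic activations, the tangent kernel on every such dataset is non-singular at almost every choice of weights.

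The proof makes the attention weights algebraically independent, which reduces the rank of the Jacobian to a combinatorial question. It then builds two halves of a network whose outputs cancel but whose derivatives are independent.

## 1 Introduction

Mahdavi, Liao and Thrampoulidis (2024) proved that one attention layer with $H$ heads of dimension $r$ can fit arbitrary real labels on up to about $Hr$ examples, provided the inputs satisfy linear independence conditions. They left open the extension to several layers and to sequence-to-sequence labels, the role of the data assumptions, and tighter upper bounds. Madden, Fox and Thrampoulidis (2024) gave a general ceiling by counting parameters. The question studied here is how close a deep Transformer comes to that ceiling.

**Three obstacles.**

**(i)** Text is not in general position. The contexts may be all binary strings of a given length. Their embeddings then span only logarithmically many dimensions, and they share prefixes. A theorem about almost every input does not apply.

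**(ii)** A Jacobian of full row rank yields an open set of labels, not all labels. The standard repair subtracts a second copy of the network and rescales the output. The two copies have the same derivatives up to sign, so half the weights are lost.

**(iii)** Attaining the ceiling requires almost every entry of every weight matrix to hold data. This includes the query and key matrices, which act only through the softmax.

**Contributions.**

1. **Full-Capacity Theorem** (§4, proved in §§5–7). Every set of $N$ distinct contexts can be given arbitrary labels when $pN\le(1-\delta)P$, for an explicit $\delta$.
2. **Matching upper bound** (§4). A fraction of order $1/H$ of the weights is lost to gauge symmetry. A fraction of order $1/L$ is lost to the low rank of the inputs.
3. **Next-token capacity and tangent kernel** (§8). The next-token prediction capacity over a fixed vocabulary is determined with its leading constant. The tangent kernel is non-singular at asymptotically minimal over-parameterisation, assuming only that the contexts are distinct.

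**Scope.** The results concern exact interpolation with real weights of unrestricted size. They need $L>11$, and they need $r+p$ to be small compared with both the width and the total number of heads.

## 2 Background

**Notation.** The vocabulary is $\Sigma=\{1,\dots,|\Sigma|\}$, with $|\Sigma|\ge2$. A *context* is a non-empty finite word $i=(i_1,\dots,i_n)$ over $\Sigma$. It is preceded by a start symbol $i_0=0$. The state at position $t$ is initialised to
$$\mathbf x_t=\operatorname{tok}(i_t)+\operatorname{pos}(t)\in\mathbb R^d,$$
with a trainable vector for each token and each position.

The width is $d=Hr$ and the MLP width is $f\ge0$. Each of the $L$ layers performs, in order, the updates
$$
\mathbf x_t\leftarrow \mathbf x_t+\sum_{h=1}^H W_O^h\sum_{s\le t}
\operatorname{softmax}_{s\le t}\!\big(\langle W_Q^h\hat{\mathbf x}_t,W_K^h\hat{\mathbf x}_s\rangle\big)\,W_V^h\hat{\mathbf x}_s,
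\qquad
\mathbf x_t\leftarrow \mathbf x_t+W_2\,\sigma(W_1\hat{\mathbf x}_t).
$$
Here $W_Q^h,W_K^h,W_V^h,(W_O^h)^\top\in\mathbb R^{r\times d}$ and $W_1,W_2^\top\in\mathbb R^{f\times d}$. The output is $W_U\hat{\mathbf x}_n\in\mathbb R^p$. The number of non-embedding weights is
$$P=Ld(4d+2f).$$

The map $\mathbf x\mapsto\hat{\mathbf x}$ is either the identity or
$$\hat{\mathbf x}=\frac{\Pi\mathbf x}{\sqrt{\|\Pi\mathbf x\|^2/d+\varepsilon_0}},\qquad\varepsilon_0>0.$$
The matrix $\Pi$ is the centring projection for LayerNorm, and the identity otherwise. Normalisation gains and the usual factor $r^{-1/2}$ are absorbed into the weights. Biases are omitted; allowing them can only help the lower bound.

The activation $\sigma$ is either ReLU or a non-polynomial real-analytic function with $\sigma(0)=0$, such as GELU, SiLU or tanh.

**Definition 2.1 (Capacity).** The capacity $N^*$ is the largest $N$ with the following property. For any $N$ distinct contexts and any labels in $\mathbb R^p$, some choice of weights outputs exactly those labels.

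One context may be a prefix of another, so the definition includes causal sequence-to-sequence memorisation.

**The bounds at a glance.**

| Work | Model | Assumption on the data | Contexts guaranteed |
|---|---|---|---|
| Mahdavi et al. (2024) | One attention layer | Linear independence | Up to about $d$ |
| Dana et al. (2025) | One attention layer with a skip connection | Distinct contexts | $Hr+d=2d$ token associations |
| Madden et al. (2024) | One layer with an MLP | Distinct contexts | $f$ |
| This paper | $L$ layers, with or without MLPs | Distinct contexts | $(1-o(1))\,Ld(4d+2f)/p$ |

## 3 Related Work

**Real labels in Transformers (Mahdavi et al., 2024; Madden et al., 2024).** These are the closest results. Their bounds match the parameter count up to constants in regimes where the label dimension is at least of the order of the width. For small $p$ they leave a gap of order $d/p$, even within one layer. Dana et al. (2025) remove the restriction on context length for attention-only layers.

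**Discrete labels (Kim et al., 2023; Kajitsuka and Sato, 2025).** With finitely many label values and separated inputs, many labels can be packed into the digits of one weight, as in Vardi et al. (2022). About $\sqrt N$ weights then suffice. This device cannot fit arbitrary real labels exactly. Nichani et al. (2025) store facts with random embeddings at a rate linear in the parameter count, up to logarithms. Basareh et al. (2026) measure the scaling of fact storage experimentally.

**Feed-forward constructions (Yun et al., 2019).** Deep ReLU networks can fit a constant fraction of a real label per weight. For hard-tanh networks with two hidden layers, the same paper obtains asymptotically one label per weight of the middle matrix. Such constructions suggest capacity of order $P/p$ when wide MLPs are present. They do not store data in attention, and for $f=4d$ the MLPs contain only two thirds of the weights.

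**Jacobian methods (Madden and Thrampoulidis, 2024; Madden, 2024).** These works combine a rank computation on generic data with a cancelling copy of the network. That strategy is followed here. Depth is used to remove both the genericity assumption and the factor of two. Bombari et al. (2022) give quantitative tangent kernel bounds for fully connected networks on random data, at minimal over-parameterisation up to logarithms.

**Gauge symmetry (Henry et al., 2025; Konda, 2026).** These works determine which weights of an attention network or decoder define the same function. They concern the function on all inputs. They do not give the Jacobian rank on a prescribed dataset, or the labels attainable on it.

**Two borrowed devices.** Assigning a distinct number to each context is the contextual mapping idea of Yun et al. (2020). Huben and Morris (2023) turn a head into a gate by letting each token attend only to itself and to a special token. That pattern appears below as a formal substitution in a polynomial, so the network never has to realise it.

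## 4 The Full-Capacity Theorem

**Theorem 4.1 (Full capacity).** Let
$$\delta=\frac{11}{L}+\frac{5(r+p)}{LH}+\frac{8(r+p)}{d}.$$
For every $f\ge0$, and every activation and normalisation allowed in §2,
$$N^*\ge(1-\delta)\,\frac Pp.$$

**Remark 4.2 (A finite example).** The proof gives a sharper explicit count, equation (2) below. For $L=H=96$, $r=128$ and $p=1$, it yields $N^*\ge(82\cdot91/96^2)P>0.8P$.

The upper bound uses two structural facts. Each head is invariant under changes of basis in its query–key and value–output products (Henry et al., 2025; Cirrincione, 2026). Also, layer normalisation is a fixed projection followed by a rescaling of each token, so it cannot raise the rank of the inputs (see Cirrincione, 2026).

**Proposition 4.3 (Unavoidable losses).** If $2\le N\le N^*$ and $n=\lceil\log_2N\rceil$, then
$$pN\le P-2(L-1)dr-3d^2+4d(n+4)+pd.$$

*Proof.* Take $N$ distinct words of length $n$ over $\{1,2\}$. They use three token embeddings and $n+1$ position embeddings. Let $E\in\mathbb R^{d\times(n+4)}$ contain the images of these vectors under $\Pi$.

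**Step 1 (first layer).** Every normalised input to the first attention layer lies in the column space of $E$. Its stacked query, key and value matrices may therefore be composed with the orthogonal projection onto that space. They then have the form $CE^\top$, with $C\in\mathbb R^{3d\times(n+4)}$. This replaces $3d^2$ parameters by $3d(n+4)$.

**Step 2 (other layers).** A head depends only on $(W_Q^h)^\top W_K^h$ and $W_O^hW_V^h$. Every $d\times d$ matrix of rank at most $r$ has a factorisation whose $r\times d$ right factor contains an identity submatrix. There are finitely many positions for that submatrix. Fixing it removes $r^2$ parameters per product, or $2(L-1)dr$ in total.

**Step 3 (dimension).** Add $d(n+4)$ embedding parameters and $pd$ output parameters. The attainable label arrays lie in finitely many locally Lipschitz images of $\mathbb R^D$, where $D$ is the right-hand side of the claim. If $D<pN$, these images have measure zero in $\mathbb R^{pN}$. ∎

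**Corollary 4.4 (Sharp asymptotics).** Suppose that $p=O(r)$, $r=O(H)$ and $f=O(d)$. As $L,H\to\infty$,
$$N^*=\frac Pp\left(1-\Theta\!\left(\frac1L+\frac1H\right)\right).$$

*Proof.* Under these assumptions $\delta=O(1/L+1/H)$. Conversely, Proposition 4.3 first gives $\log N^*=O(\log(Ld))$. Its last two terms are therefore $o(Ldr+d^2)$, so $P-pN^*=\Omega(Ldr+d^2)$. Divide by $P=\Theta(Ld^2)$. ∎

**Remark 4.5 (The label dimension must be restricted).** On the dataset of Proposition 4.3, each head has at most $4Nn$ free attention weights. Counting these in place of the query and key matrices gives
$$(p-4LHn)N\le P-2Ld^2+d(n+4+p).$$
When $p\gg LH\log P$, almost all the capacity of those matrices is therefore lost.

## 5 Algebraic Independence of Attention Weights

Fix a finite set $\mathcal D$ of contexts. Let $\mathcal T$ be the tree of their prefixes, with the empty word $\circ$ as its root. Write $j\preceq i$ when $j$ is a prefix of $i$, and put
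$$\mathcal E=\{(i,j):i\in\mathcal T,\ \circ\ne j\preceq i\}.$$
By causality, each hidden state is a function on $\mathcal T$.

Until §7.2 there is no normalisation, and the residual stream has $d-2$ coordinates. The numbers $H,r,f$ are unchanged. The root is embedded as zero. Since there are no biases and $\sigma(0)=0$, its state remains zero for all layer weights. A head with attention weights $A$ therefore acts on a value function $F$ by
$$(AF)_i=\sum_{\circ\ne j\preceq i}A_{ij}F_j.$$

**Lemma 5.1 (One temperature frees a head).** Let $\mathbb F\subset\mathbb R$ be a countable field.

(a) Suppose $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb Q$. For all but countably many $\tau$, the numbers $e^{\tau\lambda_1},\dots,e^{\tau\lambda_n}$ are algebraically independent over $\mathbb F$.

(b) Suppose a head has scores $\tau\lambda_{ij}$, where $\lambda_{i\circ}=0$ and $(\lambda_{ij})_{(i,j)\in\mathcal E}$ is linearly independent over $\mathbb Q$. For all but countably many $\tau$, its weights $(A_{ij})_{(i,j)\in\mathcal E}$ are algebraically independent over $\mathbb F$.

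*Proof.* (a) Substituting the exponentials into a non-zero polynomial gives a non-trivial combination of exponentials with distinct rates. This is a non-zero analytic function of $\tau$, so it has countably many zeros. There are countably many polynomials over $\mathbb F$.

(b) The weights are rational functions of the exponentials. Conversely,
$$e^{\tau\lambda_{ij}}=\frac{A_{ij}}{1-\sum_{\circ\ne j'\preceq i}A_{ij'}}.$$
The two families have the same size and generate the same field. Apply (a). ∎

**Lemma 5.2 (Addresses).** Using five coordinates and two attention layers, one can compute functions $\chi,\nu,\rho,t,s$ on $\mathcal T$, all zero at the root, such that:

- $\chi_i=1$ for $i\ne\circ$;
- the numbers $t_i$, $i\ne\circ$, are positive and distinct;
- the numbers $s_i\rho_j$, $(i,j)\in\mathcal E$, are linearly independent over $\mathbb Q$.

*Proof.* At a non-root node $i$, let the embeddings supply $\chi_i=1$, the last token $\nu_i$, and $\rho_i=\pi^{|i|}$. The powers of $\pi$ are linearly independent over $\mathbb Q$.

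**Step 1 (distinct addresses).** A head with scores $\tau\chi_i\rho_j$ and values $\nu_j$ computes
$$t_i=\frac{\sum_{n=1}^{|i|}i_nT_n}{1+\sum_{n=1}^{|i|}T_n},\qquad T_n=e^{\tau\pi^n}.$$
As a rational function of the $T_n$, this has gradient $(i_1,\dots,i_{|i|},0,\dots)$ at the origin. Distinct words thus give distinct rational functions. By Lemma 5.1(a), $\tau$ can be chosen so that their values are distinct.

**Step 2 (independent addresses).** A head with scores $-\tau' t_i\rho_j$ and values $\chi_j$ computes
$$s_i=1-\Big(1+\sum_{n=1}^{|i|}e^{-\tau't_i\pi^n}\Big)^{-1}.$$
As $\tau'\to\infty$, we have $s_i\sim e^{-\tau'\pi t_i}$. The rates are distinct, so the $s_i$ with $i\neq\circ$ are linearly independent analytic functions of $\tau'$. Outside a countable set of $\tau'$, their values are linearly independent over $\mathbb Q(\pi)$.

Fix such a $\tau'$. A rational relation $\sum c_{ij}s_i\rho_j=0$ forces $\sum_jc_{ij}\pi^{|j|}=0$ for each $i$. The prefixes of $i$ have distinct lengths, so every $c_{ij}$ vanishes. ∎

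A later head with scores $\tau s_i\rho_j$ will be called a *free head*. Lemma 5.1(b) applies to it.

**Lemma 5.3 (Specialisation).** Let $J(a)$ be a matrix of polynomials over $\mathbb F$. If the coordinates of $a^0$ are algebraically independent over $\mathbb F$, then $\operatorname{rank}J(a^0)\ge\operatorname{rank}J(a)$ for every real $a$.

*Proof.* A minor that is non-zero at $a$ is a non-zero polynomial over $\mathbb F$. It cannot vanish at $a^0$. ∎

## 6 A Network with Zero Output

The network below has two halves, indexed by $\epsilon\in\{+1,-1\}$. Their storage layers compute the same function with opposite signs, using only a small part of the residual stream. The rest of the stream is a scratch register, whose contents differ between the halves. The labels will be stored in the weights that read from and write to this register.

### 6.1 Sizes and registers

Assume $\delta<1$, since otherwise Theorem 4.1 is trivial. Define
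$$z=r\left(\left\lceil\frac{p-1}{r}\right\rceil+1\right)+1,$$
$$\ell=\left\lfloor\frac{L-8-\lceil3r/H\rceil-\lceil z/H\rceil}{2}\right\rfloor,\qquad
m=r\left\lfloor\frac{d-7-3r-z-p}{r}\right\rfloor.$$
Then $p\le z\le p+2r-1$ and $\gcd(r,z)=1$. Moreover,
$$2\ell\ge L-11-\frac{5r+p}{H}>0,\qquad m\ge d-6r-2p-5>0.\tag{1}$$

Besides the five coordinates of Lemma 5.2, the stream contains the following registers, all initially zero:

- features $q,k,v\in\mathbb R^r$;
- a scratch register $X\in\mathbb R^m$;
- an accumulator $Z\in\mathbb R^z$;
- an output register $Y\in\mathbb R^p$, which $W_U$ reads.

These fit in $d-2$ coordinates.

Residues modulo $z$ and $p$ are taken in $\{1,\dots,z\}$ and $\{1,\dots,p\}$. Write $w_{[b]}$ for the $b$-th block of $r$ coordinates of a vector $w$. For $b\ge1$, define the linear map $E_b:\mathbb R^r\to\mathbb R^z$ by
$$E_be_c=e_{((b-1)r+c)\bmod z}.$$
For $1\le c\le z$, put $\omega_c=(1,c,\dots,c^{p-1})^\top$. Any $p$ of these vectors are linearly independent.

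### 6.2 Slots and neurons

The contexts will be allocated to *slots*, arranged in groups.

- There is a **read group** $(\epsilon,a)$ for each sign $\epsilon$ and each $a\in\{1,\dots,m\}$. It has $\lfloor\ell f/p\rfloor$ neuron slots, $\lfloor\ell d/p\rfloor$ value slots, $r\lfloor\ell H/p\rfloor$ query slots and equally many key slots.
- Fix $\lfloor m/p\rfloor$ disjoint intervals of length $p$ in $\{1,\dots,m\}$. There is a **write group** $(\epsilon,I)$ for each sign and each such interval $I$. It has $\ell f$ neuron slots and $\ell d$ output slots.

The total number of slots is
$$N_0=2m\left(\left\lfloor\frac{\ell f}p\right\rfloor+\left\lfloor\frac{\ell d}p\right\rfloor+2r\left\lfloor\frac{\ell H}p\right\rfloor\right)+2\left\lfloor\frac mp\right\rfloor\ell(d+f).\tag{2}$$
The aim is to prove $N^*\ge N_0$. From now on, $\mathcal D$ is an arbitrary set of $N_0$ contexts.

For $1\le u\le\ell f$ and $i\ne\circ$, write
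$$\varphi_{ui}=\sigma(w_ut_i+w'_u),\qquad\psi_{ui}=\sigma'(w_ut_i+w'_u).$$

**Lemma 6.1 (Choice of neurons).** There are numbers $w_u,w'_u$ and a bijection between contexts and slots such that $\sigma$ is smooth near every $w_ut_i+w'_u$ and the following hold.

**(N1)** In each write group, the square matrix $(\varphi_{ui})$, with $i$ ranging over its neuron slots, is invertible.

**(N2)** In each read group and for each residue $c$ modulo $p$, the square matrix $(\psi_{ui})$ is invertible. Here $i$ ranges over the neuron slots, and $u\le p\lfloor\ell f/p\rfloor$ ranges over the indices congruent to $c$.

*Proof.* There is nothing to prove when $f=0$.

*Analytic activation.* Take any bijection, and let $\phi$ be $\sigma$ or $\sigma'$. The functions $(w,w')\mapsto\phi(wt_i+w')$ are linearly independent. Indeed, differentiating a relation $n$ times in $w$ at zero gives $\phi^{(n)}(w')\sum_ic_it_i^n=0$. No derivative of $\phi$ vanishes identically and the $t_i$ are distinct, so all $c_i$ vanish.

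Linearly independent functions have an invertible evaluation matrix at suitable points. Each required determinant is therefore a non-zero analytic function of the $w_u,w'_u$. Almost every choice makes all of them non-zero.

*ReLU.* Give the $n$-th neuron slot the level $n$ in a write group and the level $np$ in a read group. Allocate contexts so that a higher level always has a larger $t_i$. Put $w_u=1$. Choose the threshold $-w'_u$ above the addresses of level less than $u$, below those of level at least $u$, and different from every $t_j$.

On neuron slots, $\varphi_{ui}$ and $\psi_{ui}$ are now non-zero exactly when $u$ is at most the level of $i$. All the required matrices are triangular with non-zero diagonal. ∎

### 6.3 The layers

All weights not mentioned are zero.

1. **Addresses** (two layers). Apply Lemma 5.2.

2. **Features** ($\lceil3r/H\rceil$ layers). Each coordinate of $q,k,v$ is written by its own free head with value $\chi$. It equals $A\chi$, where $A$ is the attention matrix of that head.

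3. **Two halves** ($\ell+3$ layers each). First for $\epsilon=+1$ and then for $\epsilon=-1$, apply the following.

   - *Filling layer.* For each $b\le m/r$, a free head with attention matrix $B_b^\epsilon$ adds $B_b^\epsilon v$ to $X_{[b]}$. Denote the resulting contents of $X$ by $x^\epsilon$, so that
   $$x^+_{[b]}=B_b^+v,\qquad x^-_{[b]}=(B_b^++B_b^-)v.$$
   - *Opening layer.* Free heads with attention matrices $G_b^\epsilon$ subtract from $Z$ the quantity
   $$\mathcal G^\epsilon X=\sum_{b\le m/r}E_b\big(G_b^\epsilon X_{[b]}\big).$$
   - *Storage layers* ($\ell$ layers). Number their heads $h=1,\dots,\ell H$ and their neurons $u=1,\dots,\ell f$. Head $h$ has scores $\tau_h\langle q_i,k_j\rangle$, attention matrix $A_h$ and values $v_j$. It adds $\epsilon E_h\bar v_h$ to $Z$, where $\bar v_h=A_hv$. Neuron $u$ has pre-activation $w_ut+w'_u\chi$ and output vector $\epsilon e_{u\bmod p}$ in $Y$. Both halves use the same $\tau_h,w_u,w'_u$.
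   - *Closing layer.* Heads with the same temperatures as in the opening layer add $\mathcal G^\epsilon X$ to $Z$.

4. **Selection** ($\lceil z/H\rceil$ layers). For each $c\le z$, a free head with attention matrix $C_c$ adds $(C_cZ_c)\,\omega_c$ to $Y$.

This uses at most $L$ layers. Any remaining layer is the identity.

**Choice of temperatures.** Let $\mathbb F$ be the field generated over $\mathbb Q$ by all $\varphi_{ui}$ and $\psi_{ui}$. Choose the temperatures of the free heads one at a time by Lemma 5.1(b). At each step, adjoin all previously chosen attention weights to the field.

The non-root coordinates of $q$ and $k$ are sums over disjoint non-empty sets of these weights, so they are algebraically independent. Hence the numbers $\langle q_i,k_j\rangle$, $(i,j)\in\mathcal E$, are linearly independent over $\mathbb Q$. The same procedure therefore applies to the storage temperatures, which may be taken non-zero.

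Let $a^0$ list the entries indexed by $\mathcal E$ of all attention matrices in stages 2–4, with each shared matrix listed once. By construction, *the coordinates of $a^0$ are algebraically independent over $\mathbb F$*.

**The output is zero.** The register $X$ is unchanged between an opening layer and its closing layer, so those layers cancel. The storage layers of the two halves also cancel. Thus $Z=0$ before selection, and the final value of $Y$ is zero at every node.

### 6.4 The derivative

Perturb the storage layers, independently in the two halves, using parameters
$$Q_h^\epsilon,K_h^\epsilon,V_h^\epsilon\in\mathbb R^{r\times m},\qquad O_h^\epsilon\in\mathbb R^{m\times r},\qquad\xi_u^\epsilon,\eta_u^\epsilon\in\mathbb R^m.$$
Head $h$ now has query $\tau_hq+Q_h^\epsilon X$, key $k+\tau_h^{-1}K_h^\epsilon X$ and value $v+V_h^\epsilon X$. It also writes its averaged value to $X$ through $O_h^\epsilon$. Neuron $u$ gains the pre-activation term $\langle\xi_u^\epsilon,X\rangle$, and also writes to $X$ through $\eta_u^\epsilon$. These are changes to ordinary entries of the six weight matrices.

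Let $\theta$ collect these parameters, and let $\Phi(\theta)\in\mathbb R^{pN_0}$ be the outputs on $\mathcal D$. Then $\Phi(0)=0$. The map $\Phi$ is smooth near zero, because the root state remains zero and Lemma 6.1 avoids the ReLU kink at all other nodes.

Dots denote first-order changes at $\theta=0$. Let $\dot X^\epsilon$ be the change written to $X$ within half $\epsilon$. Then
$$\dot{\bar v}^\epsilon_{hi}=\sum_{\circ\ne j\preceq i}(A_h)_{ij}\Big[V_h^\epsilon x_j^\epsilon+\big(\langle Q_h^\epsilon x_i^\epsilon,k_j\rangle+\langle q_i,K_h^\epsilon x_j^\epsilon\rangle\big)(v_j-\bar v_{hi})\Big],\tag{3}$$
$$\dot X_i^\epsilon=\sum_hO_h^\epsilon\bar v_{hi}+\sum_u\varphi_{ui}\eta_u^\epsilon,\tag{4}$$
$$\dot Z=\sum_\epsilon\Big(\epsilon\sum_hE_h\dot{\bar v}_h^\epsilon+\mathcal G^\epsilon\dot X^\epsilon\Big),\tag{5}$$
$$\dot Y_i=\sum_c(C_c\dot Z_c)_i\,\omega_c+\sum_{\epsilon,u}\epsilon\,\psi_{ui}\langle\xi_u^\epsilon,x_i^\epsilon\rangle\,e_{u\bmod p}.\tag{6}$$

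Equation (3) is the derivative of a softmax average. Its root term vanishes because $k_\circ=0$ and $x_\circ^\epsilon=0$. There are no further terms, for three reasons.

- The addresses and features are not perturbed, so the attention matrices of the free heads do not change.
- Storage layers read $X$ only through $\theta$. A change in $X$ affects them only at second order.
- The change $\dot X^+$ is seen by both the opening and the closing layer of the second half. Those contributions cancel, since $\mathcal G^-$ is linear.

Substitute the expressions for $q,k,v,x^\epsilon$ and $\bar v_h$ from §6.3 into (3)–(6). This gives $D\Phi(0)=J(a^0)$, where $J$ is a matrix of polynomials over $\mathbb F$.

## 7 Rank of the Jacobian and Exact Interpolation

### 7.1 An explicit witness

**Proposition 7.1 (Full row rank).** The derivative $D\Phi(0)$ is surjective.

*Proof.* By Lemma 5.3, it suffices to find one real point $a$ at which $J(a)$ is surjective. This point need not consist of valid softmax weights.

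**Step 1 (diagonal attention).** In every attention matrix, set the entries $(i,j)\in\mathcal E$ with $j\ne i$ to zero. The rows of $J$ belonging to context $i$ then involve only the diagonal entries at $i$. The following quantities can thus be prescribed freely, and independently for each context:

- the features $q_i,k_i,v_i$;
- numbers $\mu_{ib}^\epsilon$ such that $(x_i^\epsilon)_{[b]}=\mu_{ib}^\epsilon v_i$;
- the weights $\alpha_{ih}=(A_h)_{ii}$, $g_{ib}^\epsilon=(G_b^\epsilon)_{ii}$ and $\gamma_{ic}=(C_c)_{ii}$.

Any of these not specified below is set to zero. Now $\bar v_{hi}=\alpha_{ih}v_i$, and (3) becomes
$$\dot{\bar v}_{hi}^\epsilon=\alpha_{ih}V_h^\epsilon x_i^\epsilon+\alpha_{ih}(1-\alpha_{ih})\big(\langle Q_h^\epsilon x_i^\epsilon,k_i\rangle+\langle q_i,K_h^\epsilon x_i^\epsilon\rangle\big)v_i.\tag{7}$$
The first term of (6) becomes $\Omega(\gamma_i)\dot Z_i$, where $\Omega(\gamma)\zeta=\sum_c\gamma_c\zeta_c\omega_c$.

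**Step 2 (selecting an interval).** Let $I$ be an interval of $p$ consecutive indices. Say that $(g,\gamma)$ *selects* $I$ if $g$ is the indicator of the blocks meeting $I$, and $\gamma$ is the indicator of $I\bmod z$.

The blocks meeting $I$ cover at most $z-1$ consecutive integers, which are distinct modulo $z$. Consequently, for any vector $w$,
$$\Omega(\gamma)\sum_bg_bE_bw_{[b]}=\sum_{n\in I}w_n\,\omega_{n\bmod z}.\tag{8}$$
The right-hand side is an invertible linear function of $w|_I$.

**Step 3 (write groups).** For each context $i$ in the write group $(\epsilon,I)$, let $(g_i^\epsilon,\gamma_i)$ select $I$. Here $x_i^+=x_i^-=0$. By (4)–(8), $\dot Y_i$ is an invertible linear function of
$$\Big(\sum_h\alpha_{ih}O_h^\epsilon v_i+\sum_u\varphi_{ui}\eta_u^\epsilon\Big)\Big|_I.$$

On neuron slots keep $\alpha_{ih}=0$. By (N1), their outputs can be prescribed through the vectors $\eta_u^\epsilon|_I$.

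Index the $\ell d$ output slots by pairs $(h,c)$, with $h\le\ell H$ and $c\le r$. For slot $(h,c)$, put $\alpha_{ih}=1$ and $v_i=e_c$. Once the $\eta_u^\epsilon|_I$ are fixed, its output can be prescribed through $(O_h^\epsilon e_c)|_I$, which appears in no other slot.

**Step 4 (read groups).** Consider the read group $(\epsilon,a)$, and write $a=(b-1)r+c_0$ with $1\le c_0\le r$. For all its contexts, put $v_i=e_{c_0}$ and $\mu_{ib}^\epsilon=1$. Then
$$x_i^\epsilon=e_a,\qquad x_i^{-\epsilon}=0,\qquad g_i^+=g_i^-=0.$$
The group involves only column $a$ of the matrices $Q_h^\epsilon,K_h^\epsilon,V_h^\epsilon$, and entry $a$ of the vectors $\xi_u^\epsilon$. Solve for its slots in the following order.

*(a) Neuron slots.* Keep $\gamma_i=0$. Coordinate $c$ of $\epsilon\dot Y_i$ is
$$\sum_{u\equiv c\ (\mathrm{mod}\ p)}\psi_{ui}(\xi_u^\epsilon)_a.$$
By (N2), all these numbers can be prescribed.

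*(b) Value slots.* Index them by disjoint intervals $I$ of length $p$ in $\{1,\dots,\ell d\}$. Keep $q_i=k_i=0$, and let $(\alpha_i,\gamma_i)$ select $I$. Let $w\in\mathbb R^{\ell d}$ be the concatenation of the columns $V_h^\epsilon e_a$.

By (7) and (8), $\dot Y_i$ is an invertible linear function of $w|_I$, plus terms fixed in (a). The intervals are disjoint, so these outputs can be prescribed.

*(c) Query slots.* Form $\lfloor\ell H/p\rfloor$ disjoint teams of $p$ consecutive heads. Index the slots by a team $T$ and a coordinate $c\le r$. Put $k_i=e_c$ and $q_i=0$, and put $\alpha_{ih}=1/2$ for $h\in T$.

The residues
$$c(h)=((h-1)r+c_0)\bmod z,\qquad h\in T,$$
are distinct, because $\gcd(r,z)=1$ and $p\le z$. Let $\gamma_i$ be their indicator. By (7),
$$\epsilon\dot Y_i=\frac14\sum_{h\in T}(Q_h^\epsilon)_{ca}\,\omega_{c(h)}+\text{terms fixed in (a) and (b)}.$$
The vectors $\omega_{c(h)}$ form a basis of $\mathbb R^p$. Their coefficients appear in no other slot, so this output can be prescribed.

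*(d) Key slots.* Repeat (c) with $q_i=e_c$ and $k_i=0$. The coefficients are now $(K_h^\epsilon)_{ca}$.

Different groups involve disjoint coordinates of $\theta$. All $pN_0$ outputs can therefore be prescribed simultaneously. ∎

### 7.2 Proof of Theorem 4.1

**Step 1 (restoring normalisation).** Choose a linear isometry $U:\mathbb R^{d-2}\to\mathbf 1^\perp\subset\mathbb R^d$. Choose a unit vector $\mathbf n\in\mathbf 1^\perp$ orthogonal to its range. For both LayerNorm and RMSNorm, the state $\mathbf x=M\mathbf n+Ux$ satisfies
$$\frac M{\sqrt d}\,U^\top\hat{\mathbf x}=\frac{Mx}{\sqrt{M^2+\|x\|^2+d\varepsilon_0}}.$$
This tends to $x$ uniformly on compact sets as $M\to\infty$.

Map all embeddings through $U$, and add $M\mathbf n$ to every token embedding. Replace each matrix $W$ that reads the stream by $(M/\sqrt d)WU^\top$. Replace each matrix $W$ that writes to it by $UW$. Every state of the resulting width-$d$ Transformer has the form $M\mathbf n+Ux$.

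Let $\Phi_M(\theta)$ be its outputs. By induction over the layers, $\Phi_M\to\Phi$ uniformly on compact sets. If the model has no normalisation, pad the stream with two zeros and put $\Phi_M=\Phi$.

**Step 2 (all labels).** By Proposition 7.1, $D\Phi(0)$ has a right inverse $R$. Since $\Phi(0)=0$, there is $\beta>0$ such that
$$\|\Phi(Ry)-y\|\le\beta/4\qquad\text{for }\|y\|\le\beta.$$
For large $M$, the same inequality holds for $\Phi_M$ with $\beta/2$ on the right.

If $\|y^*\|\le\beta/2$, the continuous map $y\mapsto y^*+y-\Phi_M(Ry)$ sends the closed ball of radius $\beta$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi_M(Ry)=y^*$.

The attainable label arrays thus contain a ball about zero. Scaling $W_U$ scales all outputs, so every label array is attainable. Since $\mathcal D$ was arbitrary, $N^*\ge N_0$.

**Step 3 (counting).** Removing the floors in (2) gives
$$pN_0\ge2\ell m(4d+2f)-4mp(1+r)-2p\ell(d+f).$$
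Divide by $P=Ld(4d+2f)$, and use $m\le d$, $2\ell\le L$ and (1):
$$\frac{pN_0}{P}\ge\frac{2\ell}{L}\cdot\frac md-\frac{2p}{LH}-\frac p{2d}
\ge1-\frac{11}L-\frac{5r+3p}{LH}-\frac{6r+\frac52p+5}{d}\ge1-\delta.\qquad∎$$

## 8 Consequences for Language Modelling and Tangent Kernels

**Corollary 8.1 (Next-token prediction capacity).** Let the model output a softmax distribution on $\Sigma$, and evaluate $\delta$ at $p=|\Sigma|-1$. Any set of at most $(1-\delta)P/(|\Sigma|-1)$ distinct contexts can be assigned arbitrary strictly positive next-token distributions. If $|\Sigma|$ and $r$ are fixed and $f=O(d)$, the largest number of contexts with this property is
$$\frac{P}{|\Sigma|-1}\left(1-\Theta\!\left(\frac1L+\frac1H\right)\right)\qquad\text{as }L,H\to\infty.$$

*Proof.* Strictly positive distributions correspond bijectively to the $|\Sigma|-1$ differences between their logits and a reference logit. These differences are an arbitrary linear readout of the final normalised state. Apply Theorem 4.1 and Corollary 4.4. ∎

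**Corollary 8.2 (Non-singular tangent kernel).** Suppose $\sigma$ is analytic. Fix any $N$ distinct contexts with $pN\le(1-\delta)P$. Let $\mathcal J$ be the Jacobian of their outputs with respect to all weights that these contexts use. Then $\mathcal J\mathcal J^\top$ is positive definite for Lebesgue-almost every choice of those weights.

*Proof.* The map from weights to outputs is real-analytic, and it is surjective by Theorem 4.1. By Sard's theorem it has a regular point. Hence $\det(\mathcal J\mathcal J^\top)$ is a non-zero analytic function, and its zero set has measure zero. ∎

## 9 Discussion

**Attention and MLP weights have the same capacity.** Each of the six matrices in a storage layer holds asymptotically one real number per entry. In particular, an attention-only Transformer has capacity $(4-o(1))Ld^2/p$ in the regime of Corollary 4.4.

**What depth contributes.** Two layers produce addresses from which a single temperature makes all attention weights of a head algebraically independent. This replaces a genericity assumption on the data. Depth also allows the scratch register and its gates to change between the two cancelling halves. Their derivatives are then independent, which removes the factor of two.

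## 10 Directions for Further Work

**Precision and training.** The proof gives no bound on the weights or on the smallest eigenvalue of the tangent kernel. It does not show that gradient descent finds an interpolant.

**Small depth and large labels.** The leading constant remains open at fixed depth, at a fixed number of heads, and for $p$ comparable to $d$. The constants multiplying $1/L$ and $1/H$ in Corollary 4.4 are also undetermined.

**Architectural variants.** Rotary position encodings, gated MLPs and shared keys or values are not treated here.

## 11 Conclusion

A deep Transformer with many heads can store asymptotically one real number per non-embedding weight, on every dataset of distinct contexts. For standard proportions and fixed label dimension, the unusable fraction of its weights is $\Theta(1/L+1/H)$. Losses of these two orders are forced by the low rank of the inputs and by the gauge symmetry of the heads.
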